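# Rounds versus Block Size in Computing the Entropy of a Large Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric, positive semidefinite $m\times m$ matrix of trace one and norm at most $\gamma_0$ is accessed through $n$ rounds of $N$ simultaneous matrix-vector products. Put $q=nN$ and $\eta=\min\{\gamma_0,1/q\}$, and let $2\le u\le q$. We approximate the von Neumann entropy with error $O(m\eta/n^2+\sqrt{u\eta/q})$ and failure probability $e^{-u}$. When this expression is at most one and $m\eta$ exceeds a constant, we also prove lower bounds for all randomized algorithms. For $N=1$ the error is optimal up to a constant factor. For any $N$ with $q\le cm/\log^3m$ it is optimal up to a factor $O(\log^7m)$, and up to a constant if moreover $q\le\gamma_0^{-(1-\alpha)}$ for a fixed $\alpha>0$.

## 1. Introduction

The entanglement of a pure bipartite state is measured by the von Neumann entropy of a reduced density operator. This operator is often too large to diagonalize, although its products with vectors are cheap and can be formed in parallel. Wihler, Bessire and Stefanov [1] exploited this by applying a Chebyshev polynomial of degree $n$ to $N$ random sign vectors. We ask what accuracy the same resources allow.

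### Entropy and cost

Let $\mathcal L(x)=x\log x$, with $\mathcal L(0)=0$, and $\mathfrak E(A)=-\operatorname{tr}\mathcal L(A)$. Denote by $\mathcal D$ the set of real symmetric, positive semidefinite $m\times m$ matrices with trace one and norm at most $\gamma_0$, where $1/m\le\gamma_0\le1$.

An *$(n,N)$-algorithm* runs for $n$ rounds. In each round it submits $N$ vectors and receives their products with $A$. The vectors may be any measurable functions of the earlier answers and of a random seed. Arithmetic is exact, and only products are counted. Let $\tau^*$ be the infimum of all $\tau$ for which some such algorithm approximates $\mathfrak E(A)$ to within $\tau$, with probability at least $1-e^{-u}$, for every $A\in\mathcal D$. Throughout,
$$q=nN,\qquad \eta=\min\{\gamma_0,1/q\},\qquad 2\le u\le q .$$

The main theorem of [1], with its a priori bound $O(m\gamma_0)$ on the range of the samples, gives
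$$\tau^*\le C\big(m\gamma_0/n^2+m\gamma_0\sqrt{u/N}\big).\tag{1}$$
Kontopoulou et al. [2] obtained relative error bounds that depend on the smallest eigenvalue. Musco et al. [3] used deflation and linear solvers to remove this dependence. Their running time contains the cost of $m^{1/3}$ products, multiplied by powers of $\log m$ and of the inverse accuracy. Benzi, Rinelli and Simunec [4] combined rational Krylov methods with trace estimators such as Hutch++ [5].

Lower bounds for spectral sums and densities appear in [6, 7, 8]. The general bound of [7], for instance, concerns the total number $q$ of products, needs a dimension of order at least $q^6$, and does not fix the trace. We know of no earlier lower bound for the entropy that separates $n$ from $N$.

### A new algorithm and its optimality

Theorem 4.2 improves both terms of (1):
$$\tau^*\le C\big(m\eta/n^2+\sqrt{u\eta/q}\big).\tag{2}$$
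Theorem 6.3 gives converses when $m\eta$ exceeds a constant. The second term of (2) is then always necessary. The first, capped at one, is necessary for $N=1$. For arbitrary $N$ with $q\le cm/\log^3m$ it is necessary up to a factor $\log^7m$, which disappears if $q\le\gamma_0^{-(1-\alpha)}$. There are two main ideas.

* The algorithm integrates resolvents, preconditioned by a Nyström approximation as in [9]. It spreads its samples over shifts and polynomial degrees. Multilevel sampling over the degree is due to Hallman and Troester [10].
* The lower bounds hide many small eigenvalues behind a random matrix, which we call a *mask*. Any algorithm then depends on each hidden eigenvalue almost like a polynomial of low degree. We finish by moment matching, as Wu and Yang [11] did for the Shannon entropy. The use of random matrices whose conditional law stays explicit under adaptive queries follows [7, 12, 13].

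Sections 2–4 develop the algorithm, and Sections 5 and 6 prove the lower bounds. Section 7 gives examples and Section 8 concludes.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Auxiliary symbols are local to the argument in which they are introduced.

## 2. Monte-Carlo Approximation and Deflation

The Hanson–Wright inequality [14], applied to a block diagonal matrix, gives the following.

**Proposition 2.1.** *Estimate the traces of finitely many symmetric matrices $\Delta_k$ by averaging $\omega^\top\Delta_k\omega$ over $N_k$ uniform sign vectors $\omega$, all independent. With probability at least $1-\frac12e^{-u}$, the sum of the estimates has error at most*
$$C\Big(u\sum_k\|\Delta_k\|_F^2/N_k\Big)^{1/2}+Cu\max_k\|\Delta_k\|/N_k .$$

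**Proposition 2.2.** *Let $A\in\mathcal D$ and let $\Omega$ be a standard Gaussian $m\times k$ matrix with $k\ge q/8$. Put $L=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$ and $E=A-L$. Then $L,E\succeq0$. For an absolute constant $C_1$, we have $\|E\|\le\theta:=C_1\eta$ with probability at least $1-\frac12e^{-u}$.*

*Proof.* We have $E=A^{1/2}(I-\Pi)A^{1/2}$, where $\Pi$ projects onto the range of $A^{1/2}\Omega$. Hence $0\preceq E\preceq A$ and $\|E\|\le\gamma_0$. The cases $k<8$ and $k\ge m$ are immediate. Otherwise [15, Theorem 10.8], with target rank $j=\lfloor k/2\rfloor$, gives
$$\|(I-\Pi)A^{1/2}\|\le C\big(\lambda_{j+1}(A)^{1/2}+(\operatorname{tr}A/k)^{1/2}\big)\le Ck^{-1/2}$$
except with probability $e^{-16k}\le\frac12e^{-u}$. ∎

## 3. Chebyshev Approximation of Resolvents

Assume $\|E\|\le\theta$. For $t>0$ put
$$K_t=t^{1/2}(L+t)^{-1/2},\qquad M_t=(L+t)^{-1/2}E(L+t)^{-1/2},\qquad\phi(x)=\frac{x}{1+x}.$$
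Then $\|K_t\|\le1$, $\|M_t\|\le\theta/t$ and $\operatorname{tr}M_t\le1/t$. A product with $M_t$ costs one product with $A$. Moreover,
$$G(t):=A(A+t)^{-1}-L(L+t)^{-1}=t(L+t)^{-1}E(A+t)^{-1}=K_t\phi(M_t)K_t.$$
For $l\in\mathbb Z$ let $t_l=2^{-l}\theta$. On $[t_l,2t_l]$ define
$$H_l(t)=\begin{cases}K_t\phi(M_t)K_t,&l\ge1,\\ G(t)-K_tM_tK_t=-K_tM_t\phi(M_t)K_t,&l\le0,\end{cases}\qquad F_l=\int_{t_l}^{2t_l}H_l(t)\,dt .$$
The identity $-\mathcal L(x)=\int_0^\infty\big(\frac x{x+t}-\frac x{1+t}\big)dt$ gives
$$\mathfrak E(A)=\mathfrak E_0+\sum_l\operatorname{tr}F_l,\qquad \mathfrak E_0=\mathfrak E(L)+\int_0^\infty\Big(\mathbf 1_{t\ge\theta}\,t\operatorname{tr}\big((L+t)^{-2}E\big)-\frac{\operatorname{tr}E}{1+t}\Big)dt.\tag{3}$$
Since $\operatorname{tr}E=1-\operatorname{tr}L$, the number $\mathfrak E_0$ is known once $A$ has been applied to a basis of the range of $L$.

**Proposition 3.1.** *For $j\ge1$ there are symmetric matrices $F_{lj}$, each of which can be applied to a vector with $Cj^22^{|l|/2}$ products, such that*
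$$\|F_l-F_{lj}\|\le C\theta\,2^{-|l|}4^{-j},\qquad\|F_l-F_{lj}\|_F\le C\sqrt\theta\,2^{-|l|/2}4^{-j}.$$
*These bounds also hold for $F_{l0}=0$.*

*Proof.* We use $\phi(x)^2\le\min\{1,x\}$ for $l\ge1$, and $x\phi(x)\le x^2$ for $l\le0$. The bounds on $M_t$ give
$$t_l\|H_l(t)\|\le C\theta2^{-|l|},\qquad t_l\|H_l(t)\|_F\le C\sqrt\theta\,2^{-|l|/2}.\tag{4}$$
The function $H_l$ is analytic on the disc $|t-\frac32t_l|\le t_l$, and (4) persists there. For $l\ge1$ this follows from
$$G(t)=\tfrac t{t_l}(L+t)^{-1}(L+t_l)\,G(t_l)\,(A+t_l)(A+t)^{-1}.$$
For $l\le0$ it follows from $H_l=-t(L+t)^{-1}E(L+t)^{-1}E(A+t)^{-1}$ and $\|E\|_F\le\sqrt\theta$. Comparing $H_l$ with its Taylor polynomial of degree $2j-1$ shows that $j$-point Gauss–Legendre quadrature approximates $F_l$ to the stated accuracy.

Let $b=\max\{1,2^l\}$ and $d=\lceil2j\sqrt b\rceil$, and let $T_d$ be the Chebyshev polynomial on $[-1,1]$. Define $F_{lj}$ by replacing $\phi$ in the quadrature sum by
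$$\phi(x)\Big(1-\frac{T_d(1-2x/b)}{T_d(1+2/b)}\Big).$$
This is a polynomial of degree $d$, because the bracket vanishes at $x=-1$. Since $T_d(1+2/b)\ge\frac12(1+2/\sqrt b)^d\ge4^j$, it differs from $\phi$ by at most $4^{-j}\phi$ on $[0,b]$. That interval contains the spectrum of $M_t$, so the argument for (4) bounds the additional error. ∎

## 4. Computing the Entropy

**Algorithm 4.1.** Let $n\ge4$, and let $\nu=c_0n$ with a small absolute constant $c_0$.

1. Form $L$ with $k=\lfloor n/4\rfloor N$, and compute $\mathfrak E_0$.
2. For every $l\in\mathbb Z$ and $j\ge1$ with $2^{|l|+j}\le\nu^2$, estimate the trace of $\Delta_{lj}=F_{lj}-F_{l,j-1}$ from $N_{lj}=\lceil\nu N2^{-3|l|/4-j}\rceil$ new sign vectors.
3. Output $\mathfrak E_0$ plus the sum of these estimates.

Step 1 takes at most $n/2$ rounds. Each sample in Step 2 is a separate job of at most $Cj^22^{|l|/2}\le C\nu j^22^{-j/2}$ consecutive products. One job for each pair $(l,j)$ costs $C\nu$ in total. All jobs together therefore cost at most
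$$C\nu+C\nu N\sum_{l,j}j^22^{-j-|l|/4}\le C\nu N.$$
Assign each job to the first free one of $N$ processors. The last job ends within the total cost divided by $N$, plus the length of the longest job. This is at most $C\nu\le n/2$ rounds.

Suppose that $\|E\|\le\theta$. By Proposition 3.1, the terms omitted from (3) contribute at most
$$Cm\theta\sum_{j\ge1}4^{-j}\sum_{l:\,2^{|l|}>\nu^22^{-j}}2^{-|l|}\le Cm\theta/n^2 .$$
Also $\sum\|\Delta_{lj}\|_F^2/N_{lj}\le C\theta/q$ and $\|\Delta_{lj}\|/N_{lj}\le C\theta/q$. As $u\theta/q\le C$, Proposition 2.1 bounds the sampling error by $C\sqrt{u\theta/q}$.

For $n\le3$ take $k=N$, put $e=\operatorname{tr}E$, and output $\mathfrak E(L)+e\log(1/\theta)$. This is exact if $N\ge m$. Otherwise $m\eta\ge1/3$, and the error is $O(m\eta)$ by the standard inequalities
$$0\le\mathfrak E(L)+\mathfrak E(E)-\mathfrak E(A)\le\log2,\qquad e\log(1/\theta)\le\mathfrak E(E)\le e\log(m/e).$$
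Together with Proposition 2.2, this establishes the upper bound.

**Theorem 4.2.** *Let $2\le u\le q=nN$. There is an $(n,N)$-algorithm whose output $\widetilde{\mathfrak E}$ satisfies, for every $A\in\mathcal D$,*
$$|\widetilde{\mathfrak E}-\mathfrak E(A)|\le C\Big(\frac{m\eta}{n^2}+\sqrt{\frac{u\eta}{nN}}\Big)$$
*with probability at least $1-e^{-u}$.*

## 5. Lower Bounds from Hidden Eigenvalues

Fix an $(n,N)$-algorithm with error $\tau$ and failure probability at most $e^{-u}$ on $\mathcal D$. Assume $m\eta\ge C_0$, with $C_0$ large. Besides this, we only use $\eta\le\min\{\gamma_0,1/q\}$. After dividing $\eta$ by a constant, we may therefore assume that it is as small as needed. Matrices of smaller order are padded with zeros.

### 5.1 The sampling term

Let $r=\lceil C/\eta\rceil\le m/2$ with $C$ large. Let $G$ be standard Gaussian in the space of traceless symmetric $r\times r$ matrices, with the Frobenius inner product. For $\frac1{12}\le\vartheta\le\frac16$ put
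$$B_\vartheta=\tfrac1r\big(I+\vartheta G/\sqrt r\big),\qquad\Psi_\vartheta=\tfrac1r\operatorname{tr}\psi(\vartheta G/\sqrt r).$$
Here $\psi(x)=(1+x)\log(1+x)-x$ on $[-\frac12,\frac12]$, continued by constants.

Except with probability $2e^{-r}$, we have $\|G\|\le3\sqrt r$. In that case $B_\vartheta\in\mathcal D$ and $\mathfrak E(B_\vartheta)=\log r-\Psi_\vartheta$. The function $\Psi_\vartheta$ is $1/r$-Lipschitz in $G$. Moreover $0\le x\psi'(x)\le1$, and $x\psi'(x)\ge x^2/2$ for $|x|<\frac12$. Hence
$$\mathbb P(|\Psi_\vartheta-\mathbb E\Psi_\vartheta|>x)\le2e^{-r^2x^2/2},\qquad c\le\tfrac d{d\vartheta}\mathbb E\Psi_\vartheta\le C.\tag{5}$$

**Proposition 5.1.** $\tau\ge c\sqrt{u\eta/q}$.

*Proof.* Compare $\vartheta=\frac1{12}$ with $\vartheta=\frac{1+\varepsilon}{12}$, where $\varepsilon^2=u/(8qr)$. After orthonormalization, the answers consist of at most $qr$ independent centred Gaussians, whose standard deviation is proportional to $\vartheta$. The Kullback–Leibler divergence between the two transcripts is thus at most $qr\varepsilon^2=u/8$. By the Bretagnolle–Huber inequality, the two error probabilities of any test add up to at least $\frac12e^{-u/8}$.

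If $\tau$ were a sufficiently small multiple of $\varepsilon$, then by (5) a threshold on the output would fail with probability at most $e^{-u}+2e^{-r}+2e^{-cur/q}\le1.1e^{-u}$ in each case. This is impossible for $u\ge2$. ∎

In particular, $\eta\le\sqrt{\eta/q}\le C\tau$.

### 5.2 Removing the trace constraint

The algorithm knows the trace exactly, and this could reveal the hidden eigenvalues. The next lemma replaces that knowledge by a noisy observation. Put $\varsigma=c\sqrt{\eta/q}$ with $c$ small, and $\mathfrak F(A')=\mathfrak E(A')-\operatorname{tr}A'\log r$.

**Lemma 5.2.** *Let $A'\succeq0$ be real of order at most $m/2$, with $\|A'\|\le\eta$ and $\operatorname{tr}A'\le1$. There is an $(n,N)$-algorithm which, given also $z=\operatorname{tr}A'+\xi$ with independent $\xi\sim\mathcal N(0,\varsigma^2)$, finds $\mathfrak F(A')$ to within $C\tau$ with probability at least $0.8$.*

*Proof.* Let $b=3-\operatorname{tr}A'\in[2,3]$ and
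$$A=\tfrac13\Big(A'\oplus\big(\tfrac brI+\tfrac1{3r^{3/2}}G\big)\Big).$$
If $\|G\|\le3\sqrt r$, then $A\in\mathcal D$ and
$$3\mathfrak E(A)=\mathfrak F(A')+3\log(3r)-b\log b-b\Psi_{1/(3b)}.$$
By (5), $z$ determines the last two terms to within $C(\varsigma+1/r)\le C\tau$, with probability $0.99$.

We run the given algorithm on the matrix obtained from $A$ by replacing $b$ with $3-z$. This shifts $G$ by $-3\xi\sqrt r\,I$. Orthonormalize the queries to $G$ into $v_1,\dots,v_q$. By orthogonal invariance, the newly revealed off-diagonal entries are independent Gaussians, and the shift does not affect them. The numbers $v_j^\top Gv_j$ form an independent Gaussian vector with covariance $I-\mathbf 1\mathbf 1^\top/r\succeq\frac12I$.

The mean divergence caused by the shift is therefore at most $9qr\varsigma^2\le10^{-4}$. By Pinsker's inequality, the joint law of $\xi$ and the output changes by at most $0.01$ in total variation. Since $1-e^{-u}>0.86$, the claim follows. ∎

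### 5.3 Moment matching

**Lemma 5.3.** *Let $K\ge1$ be an integer, $X>0$, and $x_*=X/K^2$. There are probability measures $\mu_\pm$ on $[0,X]$, with equal moments up to order $2K$, such that*
$$\int x^3d\mu_\pm\le Cx_*^3,\qquad\int\mathcal L\,d(\mu_+-\mu_-)\ge cx_*.$$

*Proof.* Let $J$ be the probability density on $[-\pi,\pi]$ proportional to the Jackson kernel $(\sin(Kt/2)/\sin(t/2))^8$. It has degree less than $4K$ and nonnegative Fourier coefficients. It satisfies $J(0)\ge cK$ and $J(t)\le CK(1+K|t|)^{-8}$. Let $\mu_\pm$ be the law of $X\sin^2(t/2)$ under the density $J(t)(1\pm\cos7Kt)$. The bound on the third moment follows.

We have $J(t)\cos7Kt=\sum_{3K<k<11K}w_k\cos kt$, with $w_k\ge0$ and $\sum w_k=J(0)$. Hence the moments agree. By [1, Proposition 3.1], the coefficient of $\cos kt$ in $\mathcal L(X\sin^2(t/2))$ is $X/(k(k^2-1))$ for $k\ge2$. The difference of the integrals is therefore $2\pi X\sum_kw_k/(k(k^2-1))\ge cX/K^2$. ∎

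Let $H\succeq0$ be a random real or complex matrix of order $d-1$, where $d\le m/8$. Let $O$ denote an independent Haar orthogonal or unitary matrix over the same field. We call $H$ a *mask with parameters $X,K$* if the following hold for some $h$ with $X\le h\le c_1\eta$.

* **(M1)** With probability at least $0.99$, we have $\|H\|\le h$ and $\operatorname{tr}H\le\frac14$, and both $\operatorname{tr}H$ and $\operatorname{tr}H\log(H/h)$ lie within $C_2h$ of fixed numbers.
* **(M2)** For every $(n,N)$-algorithm that accepts or rejects, the probability of accepting $O(H\oplus x)O^*$ is within $\eta^5$ of a polynomial of degree at most $K$, uniformly for $x\in[0,X]$.
* **(M3)** $X/K^2\ge\eta^4$ and $(X/\varsigma)^K\le\eta^5$.

The absolute constant $C_2$ is supplied by Section 6, and $c_1$ is then chosen sufficiently small.

**Proposition 5.4.** *If such a mask exists, then $\tau\ge c\min\{1,mX/K^2\}$.*

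*Proof.* Let $M=\lfloor\min\{m/8,c/x_*\}\rfloor$ with $c$ small. Then $c'/\eta\le M\le\eta^{-4}$. Draw $x_1,\dots,x_M$ independently, either all from $\mu_+$ or all from $\mu_-$, and let
$$A'=O(H\oplus x_1\oplus\dots\oplus x_M)O^*.$$
In the complex case we regard $A'$ as a real matrix of twice the order. Each eigenvalue is thus repeated $\beta\in\{1,2\}$ times.

By (M1), Lemma 5.3 and the inequalities of Markov and Chebyshev, two statements hold together with probability $0.97$. First, $A'$ satisfies the hypotheses of Lemma 5.2. Second, $\mathfrak F(A')$ is within
$$C\eta+C\sqrt M\,x_*\log(1/\eta)$$
of a number $f_\pm$, where $|f_+-f_-|\ge cMx_*$.

Suppose that $\tau$ is a sufficiently small multiple of $Mx_*$. Since $\eta\le C\tau$ and $\sqrt M\gg\log(1/\eta)$, Lemma 5.2 identifies the sign with probability $0.77$. In the observation $z$, replace $\operatorname{tr}H$ by the fixed number from (M1). This costs at most $0.01+2C_2h/\varsigma\le0.02$. We obtain a test whose acceptance probabilities under the two signs differ by at least $\frac12$.

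Now change the laws of the $x_j$ one at a time. Condition on all of them except one, called $x$. Products with $A'$ can be simulated from products with $O(H\oplus x)O^*$: append the known eigenvalues and conjugate by a new Haar matrix. After subtracting known terms from $z$, the acceptance probability is
$$\int\rho(z-\beta x)\,a_z(x)\,dz,$$
where $\rho$ is the density of $\xi$ and each $a_z$ is covered by (M2).

By the Hermite expansion, $\rho(z-\beta x)$ differs in $L^1(dz)$ from its Taylor polynomial of degree $K$ in $x$ by at most $\sum_{j>K}(2X/\varsigma)^j/\sqrt{j!}\le C\eta^5$. As $\mu_\pm$ agree on polynomials of degree $2K$, one replacement changes the acceptance probability by at most $C\eta^5$. All $M$ replacements change it by at most $C\eta<\frac12$, a contradiction. ∎

## 6. Two Masks

In both constructions we compute the likelihood ratio $\Lambda$ of the transcript, seed included, relative to a reference matrix with no planted eigenvalue. We then continue $\Lambda$ analytically in that eigenvalue.

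Given the planted eigenvector $\varphi$, each answer satisfies one linear constraint, which we write as a Dirac factor. The integration over $\varphi$ can be interchanged with that over the answers one query at a time, with the past fixed. This uses only the coarea formula, and no regularity of the algorithm. We also use that a function homogeneous of degree $-k$ on $\mathbb R^k$ may be integrated over any cross-section of the rays, and that this integral obeys the usual rule for linear substitutions.

Put $Q=2q$.

### 6.1 A unitary mask

**Proposition 6.1.** *Let $d=\max\{\lceil1/(c_1\eta)\rceil,\lceil8Q\log^3(1/\eta)\rceil\}$, $b=d/Q$ and $\kappa=\log d/\log b$. If $d\le m/8$, there is a mask with $X=1/(4d)$ and $K=\lceil Cn\kappa^2\rceil$.*

*Proof.* Note that $b\ge\log^3d$, and put $\ell=100\log d$. Let $U$ be Haar unitary of order $d-1$. Take $h=X$ and $H=\frac h4(2-U-U^*)$.

For nonzero $j,k$, we have $\mathbb E\operatorname{tr}U^j\,\overline{\operatorname{tr}U^k}=\delta_{jk}\min\{|j|,d-1\}$ [16]. Hence $\operatorname{Var}\operatorname{tr}f(U)\le\operatorname{Lip}(f)^2$, which gives (M1). Property (M3) follows from $n\le1/\eta$ and $X/\varsigma\le b^{-1/2}$.

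For (M2), write $x=\frac h4(2-\zeta-\bar\zeta)$ with $|\zeta|=1$, and let $U_\zeta=O(U\oplus\zeta)O^*$. Each round can be served by a forward round with $U_\zeta$ and a backward round with $U_\zeta^*$. This makes $2n$ rounds and $Q$ queries.

After $t$ queries the information is $U_\zeta V=Y$, with $d\times t$ isometries $V,Y$. We may take new forward queries orthonormal and orthogonal to $V$, and new backward queries orthonormal and orthogonal to $Y$. The reference matrix is Haar unitary of order $d$. Its answers are uniform unit vectors in $Y^\perp$ and $V^\perp$, respectively. Put
$$M=V^*Y,\quad W=YV^*,\quad D(z)=\det(I-zM),\quad S(z)=P_{V^\perp}(I-zW)^{-1}|_{Y^\perp}.$$

*Step 1: the likelihood ratio.* Given $\varphi$, a new pair of columns $(v,y)$ has the reference law conditioned on $y^*\varphi=\bar\zeta v^*\varphi$. Let $r_t=|P_{V^\perp}\varphi|=|P_{Y^\perp}\varphi|$ after $t$ queries. The reference density of the conditioned coordinate is $\frac{d-t-1}\pi r_t^{-2(d-t-1)}r_{t+1}^{2(d-t-2)}$. These densities telescope, so
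$$\Lambda(\zeta)=\frac1{|\mathbb S^{2(d-Q)-1}|}\int_{|\varphi|=1}\delta(Y^*\varphi-\bar\zeta V^*\varphi)\,|P_{V^\perp}\varphi|^{-2(d-Q-1)}d\varphi .$$
Multiplied by $|\varphi|^{-2}$, the integrand is homogeneous of degree $-2d$. Integrating over $|P_{V^\perp}\varphi|=1$ instead gives
$$\Lambda(\zeta)=|D(\bar\zeta)|^{-2}\,\mathbb E_w\frac1{1+|a_w(\zeta)|^2},\qquad a_w(z)=(I-zM^*)^{-1}Y^*w,\tag{6}$$
where $w$ is a uniform unit vector in $V^\perp$. Probabilities below refer to the reference law unless stated otherwise.

*Step 2: the unit disc.* For $x\in Y^\perp$, the vector $f=(I-zW)^{-1}x$ satisfies $f=x+zYV^*f$. Therefore
$$|Sx|^2=|x|^2-(1-|z|^2)\,|(I-zM)^{-1}V^*x|^2.\tag{7}$$
So $S$ is a contraction for $|z|\le1$, and unitary for $|z|=1$.

A query multiplies $D(z)$ by $1-zv^*S(z)y$. For fixed $z$ on the unit circle it follows, as in [17], that $D(z)=\prod_t(1-\xi_t)$. The $\xi_t$ are independent, and $\xi_t$ is distributed as one coordinate of a uniform unit vector in $\mathbb C^{d-t}$. Since
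$$\mathbb E|1-\xi_t|^{-4}=\sum_{k\ge0}(k+1)^2\binom{d-t-1+k}{k}^{-1}\le1+C/d,$$
we obtain $\mathbb E\Lambda(\zeta)^2\le C$.

The $\xi_t$ are centred and subgaussian with scale $Cd^{-1/2}$. So, except with probability $d^{-90}$, we have $|D-1|\le C\sqrt{\ell/b}$ at all $d$th roots of unity and at all times. Bernstein's inequality for polynomials then gives
$$|D(z)-1|\le b^{-1/4},\qquad|D'(z)|\le Qb^{-1/4}\qquad(|z|\le1).\tag{8}$$
Using $V^*P_{Y^\perp}V=I-MM^*\preceq I-|z|^2MM^*$, we deduce
$$\|(I-zM)^{-1}V^*P_{Y^\perp}\|_F^2\le t-2\operatorname{Re}\frac{zD'(z)}{D(z)}\le2Q.\tag{9}$$
The same bound holds with $V$ and $Y$ exchanged.

*Step 3: the effect of a round.* Put $\Theta=b^{1/7}$ and $\varrho=\Theta^{-1/(4n)}$. Fix $z$ with $\varrho\le|z|<1$. Let $\delta=1-|z|^2\le(\log\Theta)/(2n)$ and $J=I-S^*S$. As long as (8) holds, (7) and (9) give $\operatorname{tr}J\le2Q\delta\le N\ell$.

Consider a forward round with query frame $V_0$. Its answer $Y_0$ is a uniform $N$-frame in $Y^\perp$. For a fixed contraction $Z$, concentration on the sphere and a net give $\|ZY_0\|\le C(\|Z\|_F+\sqrt N+\sqrt\ell)/\sqrt d$, except with probability $e^{-\ell}$. Thus, except with probability $2e^{-\ell}$,
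$$\|V_0^*SY_0\|\le\varepsilon,\qquad\|J^{1/2}Y_0\|\le\varepsilon,\qquad\varepsilon:=C\sqrt{N\ell/d}.\tag{10}$$

Let $S_+$ be the value of $S$ after the round. For $x$ orthogonal to $Y$ and $Y_0$, put $y=zV_0^*(I-zW-zY_0V_0^*)^{-1}x$. Then $S(x+Y_0y)=S_+x+V_0y/z$. Consequently,
$$|S_+x|^2=|x|^2-(x+Y_0y)^*J(x+Y_0y)-\delta|y/z|^2,$$
and under (10) we have $y/z=V_0^*Sx+O(\varepsilon|x|)$. Hence $S_+^*S_+$ dominates the compression of
$$|z|^2S^*S-\Xi-C(\varepsilon^2+\delta\varepsilon)I,\qquad\Xi=zJY_0V_0^*S+(zJY_0V_0^*S)^*.$$
Here $\|\Xi\|\le2\varepsilon$. The map $Y_0\mapsto-Y_0$ changes the sign of $\Xi$ and preserves (10).

We apply the trace exponential method of Ahlswede and Winter. After $j$ rounds let $\Phi_j=\operatorname{tr}\exp(-4\ell|z|^{-2j}S^*S)$, and set it to zero once (8) or (10) has failed. Interlacing, the Golden–Thompson inequality and the symmetry of $\Xi$ give
$$\mathbb E(\Phi_{j+1}\mid\text{past})\le\Phi_j\exp\big(C\ell^2\Theta^2\varepsilon^2+C\ell\Theta\delta\varepsilon\big).$$
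In a backward round, apply the same argument to $S^*$, which has the same singular values. The exponents of the $2n$ rounds add up to at most
$$C\ell\big(\ell^2\Theta^2/b+\Theta\log\Theta\,\sqrt{\ell/b}\big)=o(\ell).$$
As $\Phi_0=de^{-4\ell}$, Markov's inequality gives $\mathbb P(\Phi_{2n}\ge e^{-2\ell})\le e^{-\ell}$. Outside the exceptional events, the final matrix $S(z)$ thus has smallest singular value at least $(2\Theta)^{-1/2}$.

*Step 4: the resolvent.* Assume further that $|z|\le Q/(Q+1)$. Suppose a unit vector $a$ satisfies $e:=|(M^*-z)a|\le(1-|z|)/2$. The vector
$$x=P_{Y^\perp}Va=(I-zW)Va-Y(M^*-z)a$$
has $|x|^2\ge(1-|z|)/2$ and $|Sx|\le e/(1-|z|)$. By Step 3, the smallest singular value of $M^*-z$ is therefore at least $d^{-2}$.

A net of $Cd^4$ points extends this bound, halved, to the annulus $\varrho\le|z|\le Q/(Q+1)$. There is no eigenvalue of larger modulus either, because (8) gives $|D-1|\le3b^{-1/4}$ for $|z|\le1+1/Q$. By the maximum principle,
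$$\|(I-zM)^{-1}\|\le2d^2\qquad(|z|\le1/\varrho)\tag{11}$$
on an event $\mathcal G$ of probability at least $1-d^{-80}$, on which (8) also holds.

*Step 5: continuation.* Work on $\mathcal G$. By (9), (11) and a net, all $w$ outside a set of measure $d^{-80}$ satisfy $|a_w|\le b^{-1/4}$ on the unit circle. Discard the other $w$ from (6).

Both $\log D$ and the remaining $a_w$ are bounded by $2b^{-1/4}$ for $|z|\le1$, and by $d^5$ for $|z|\le1/\varrho$. By Hadamard's three circles theorem, they are bounded by $\frac12$ for $|z|\le R:=\varrho^{-1/(40\kappa)}$. Replacing $\bar\zeta$ by $1/\zeta$, we see that the modified expression (6) is analytic and bounded by $C$ on $1/R\le|\zeta|\le R$.

Since $\mathbb E\Lambda^2\le C$, the complement of $\mathcal G$ has probability at most $Cd^{-40}$ under every planted law. The acceptance probability is therefore within $Cd^{-40}$ of a function that is analytic and bounded by $C$ on this annulus. As $\log R=c\log d/(n\kappa^2)$, truncating its Laurent series at degree $K$ costs at most $d^{-6}$. The original acceptance probability is real and invariant under $\zeta\mapsto\bar\zeta$. Symmetrizing gives a polynomial of degree at most $K$ in $x$, which proves (M2). ∎

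### 6.2 A Cauchy mask

The unitary mask loses logarithms when $q$ is close to $1/\eta$. For $N=1$ we avoid this with a mask of much larger order, most of whose eigenvalues are small.

Let $\mathcal C(d,s)$ be the law on real symmetric $d\times d$ matrices with density proportional to $\det(I+B^2)^{-(d+s)/2}$. We need a block decomposition that goes back to Hua [18]. Let $T$ be the leading $t\times t$ block of $B$, and put $d'=d-t$. Define
$$Z(z)=z+B_{21}(T-z)^{-1}B_{21}^\top,\qquad Z(i)=Z_0+iP,$$
$$B'=P^{-1/2}(B_{22}-Z_0)P^{-1/2},\qquad R(z)=P^{-1/2}(Z(z)-Z_0)P^{-1/2},$$
with $Z_0,P$ real. The Schur complement of $T-z$ in $B-z$ is $P^{1/2}(B'-R(z))P^{1/2}$, and $R(\pm i)=\pm iI$. Hence
$$\det(I+B^2)=|\det(T-i)|^2(\det P)^2\det(I+B'^2),\qquad dB_{22}=(\det P)^{(d'+1)/2}dB'.\tag{12}$$
Given the first $t$ columns, $B'$ thus has law $\mathcal C(d',s+t)$.

Taking $t=1$ shows that $y=Bv$, for a unit vector $v$, has density proportional to
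$$(1+(v^\top y)^2)^{s/2}(1+|y|^2)^{-d/2-s}.\tag{13}$$
Equivalently, $y=av+\sqrt{1+a^2}\,\xi/\chi$ with independent $a,\xi,\chi$. Here $a$ has density proportional to $(1+a^2)^{-(s+1)/2}$, $\xi$ is standard Gaussian in $v^\perp$, and $\chi^2$ is chi-square with $2s+1$ degrees of freedom.

**Proposition 6.2.** *If $N=1$, $q>\eta^{-1/2}$ and $Q^2\le m/8$, there is a mask with $X/K^2\ge c\eta/q^2$.*

*Proof.* Put $d=Q^2$, $s=Q+1$ and $\ell=\log Q$. Let $B_0\sim\mathcal C(d-1,s)$. With a large constant $C_3$, set
$$h=c_1\eta,\qquad\omega=h/(C_3Q)^2,\qquad H=\omega B_0^2 .$$

*Step 1: property (M1).* By (13), $\mathbb E\operatorname{tr}B_0^2\le CQ^3$ and $\mathbb E|\operatorname{tr}B_0|\le CQ^2$. With probability $0.999$, the two traces obey bounds of the same order. These bounds persist when any one eigenvalue is omitted.

Given the other eigenvalues $x_j$, the omitted one has density proportional to $|f(x)|$, where $f(z)=(z+i)^{-(d-1+s)}\prod_j(z-x_j)$. The inequality $|1-y|\le e^{-y+y^2/2}$ gives $|f(x)|\le e^{CQ}|x|^{-s-1}$ for $|x|\ge Q$. Poisson's formula gives $\int|f|\ge\pi Q|f(iQ)|\ge e^{-CQ}Q^{-s}$. A union bound now shows that $\|B_0\|\le C_3Q$ with probability $0.998$.

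In the ordered angles $\phi_j=\arctan x_j$, the eigenvalue density is proportional to $\prod_{j<k}\sin(\phi_k-\phi_j)\prod_j\cos^{s-1}\phi_j$. Its negative logarithm has Hessian at least $(s-1)\operatorname{diag}(\sec^2\phi_j)$. The Brascamp–Lieb inequality [19], on the convex set where $\|B_0\|\le C_3Q$, gives
$$\operatorname{Var}\operatorname{tr}g(B_0)\le\frac{\operatorname{Lip}(g)^2}{s-1}\,\mathbb E\operatorname{tr}(I+B_0^2)\le CQ^2\operatorname{Lip}(g)^2 .$$
On this set, the two functions in (M1) have Lipschitz constants at most $Ch/Q$. Also $\operatorname{tr}H\le ChQ\le\frac14$. This proves (M1).

*Step 2: the likelihood ratio.* Write $x=\omega\lambda^2$. It suffices to treat $Q$ adaptive orthonormal queries to $B=O(B_0\oplus\lambda)O^\top$. The reference law is $\mathcal C(d,s)$. With $p=(d+s-1)/2$, the planted law is a constant, independent of $\lambda$, times
$$(1+\lambda^2)^p\det(I+B^2)^{-p}\int_{|\varphi|=1}\delta((B-\lambda)\varphi)\,d\varphi\;dB .$$
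Use the blocks determined by the first $t$ queries. The substitution $\varphi\mapsto((T-\lambda)\varphi_1+B_{21}^\top\varphi_2,\;P^{1/2}\varphi_2)$ turns the integral into
$$|\det(T-\lambda)|^{-1}(\det P)^{-1}\int_{|v|=1}\delta((B'-R(\lambda))v)\,dv .$$
Put $k=2p-d'=Q+t$. By (13), integration over $B'$ replaces the Dirac factor by a constant multiple of $|v^\top(R+i)v|^k\,|(R+i)v|^{-d'-2k}$. Substitute $w=(I+R^2)^{1/2}v$, and divide by the reference density obtained from (12). This gives
$$\Lambda_t(\lambda)=c_t\,\frac{g_t(\lambda)}{|D_t(\lambda)|},\qquad g_t(\lambda)=\mathbb E_w|1+w^\top F_t(\lambda)w|^{k}.\tag{14}$$
Here $w$ is uniform on the unit sphere of $\mathbb R^{d'}$, the constant $c_t$ depends only on $Q$ and $t$, and
$$D_t(z)=\frac{\det(T-z)\det(R(z)+i)}{\det(T-i)\,(z+i)^{d'}},\qquad F_t(z)=(z+i)(R(z)+i)^{-1}-I .$$

The resolvent identity shows that $D_t$ is a constant multiple of the polynomial $\det((T-z)(T+i)+B_{21}^\top B_{21})$, and $D_t(i)=1$. The matrix $F_t$ is supported on the range of $B_{21}$. We denote the projector onto this range by $\Pi$; its rank is at most $Q$.

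In the upper half-plane we have $\operatorname{Im}R\succ0$. By the Schwarz lemma, the rational function
$$S(z)=\frac{z+i}{z-i}\,(R(z)-i)(R(z)+i)^{-1}$$
is contractive there, and it is unitary on $\mathbb R$. Writing $f^\#(z)=\overline{f(\bar z)}$, we have
$$F_t=\frac{z-i}{2i}(I-S),\qquad\det S=\frac{\det(T+i)}{\det(T-i)}\,\frac{D_t^\#}{D_t}.\tag{15}$$
In particular, $\|F_t(z)\|\le|z-i|$ for $\operatorname{Im}z\ge0$.

*Step 3: one query.* The next query reveals $y=B'v=av+\sqrt{1+a^2}\,\xi/\chi$, where the unit vector $v$ is determined by the past. The matrix $\widetilde B=-iI+(y+iv)(y+iv)^\top/(a+i)$ satisfies $\widetilde Bv=y$, and $\widetilde B+i$ has rank one. By the quotient rule for Schur complements, the Schur complement of $R_t(z)-\widetilde B$ at $v$ is therefore $P_1^{1/2}(R_{t+1}(z)+i)P_1^{1/2}$, in suitable orthonormal coordinates. Here $P_1=I+\xi\xi^\top/\chi^2$.

Taking determinants and normalizing at $z=i$ gives
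$$\begin{aligned}\frac{D_{t+1}}{D_t}&=\frac{z+i}{1+|y|^2}\Big[(y+iv)^\top(R_t+i)^{-1}(y+iv)-(a+i)\Big]\\&=1+\frac{(y+iv)^\top F_t\,(y+iv)-(z-i)(a+i)}{1+|y|^2}.\end{aligned}\tag{16}$$
Taking inverses shows that $F_{t+1}$ differs from the compression of $F_t$ to $v^\perp$ by a matrix of rank at most three. Thus
$$|\operatorname{tr}F_{t+1}-\operatorname{tr}F_t|\le7|z-i|\qquad(\operatorname{Im}z\ge0).\tag{17}$$

Call the step *good* if $|a|\le1$, $|\xi|^2/\chi^2\ge Q/8$ and $|\Pi\xi|^2\le4|\xi|^2/Q$. Under the reference law, given any past, it is bad with probability at most $e^{-cQ}$. For a good step, (16) gives
$$|D_{t+1}/D_t-1|\le C|z-i|/Q\qquad(\operatorname{Im}z\ge0).\tag{18}$$

For real $\lambda$, the bracket in (16) has imaginary part $-e^\top(R_t^2+1)^{-1}e$, where $e=y-R_tv$. Let $\xi'$ be the component of $\xi$ orthogonal to $v$ and to the range of $\Pi$. Every step then satisfies
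$$\Big|\frac{D_{t+1}(\lambda)}{D_t(\lambda)}\Big|\ge\frac{|\xi'|^2}{|\lambda+i|\,(|\xi|^2+\chi^2)}.\tag{19}$$
The reciprocal of the right-hand side has second moment at most $C|\lambda+i|^2$.

*Step 4: the real axis.* Let $\Gamma$ be real symmetric with $\|\Gamma\|\le d'/4$. Jensen's inequality, applied directly and to the length of a Gaussian vector, gives
$$0\le\log\mathbb E_we^{w^\top\Gamma w}-\operatorname{tr}\Gamma/d'\le2\|\Gamma\|_F^2/d'^2.\tag{20}$$
Let $|\lambda|\le\ell$. If $|\Pi w|^2\le4/Q$, then
$$k\log|1+w^\top F_tw|=k\operatorname{Re}w^\top F_tw+O(|\lambda-i|^2/Q).$$
By (20) and the Cauchy–Schwarz inequality, the other $w$ contribute at most $e^{C\ell-cQ}$ to the expectation of either exponential. Hence
$$\log g_t(\lambda)=\frac k{d'}\operatorname{Re}\operatorname{tr}F_t(\lambda)+O(|\lambda-i|^2/Q).\tag{21}$$
By (17), every step has $g_{t+1}/g_t=1+O(|\lambda-i|^2/Q)$.

A good step therefore multiplies $g_t/|D_t|$ by $1+O(|\lambda-i|^2/Q)$. By (19), bad steps contribute at most $e^{-cQ}$ to the conditional mean of this multiplier. Now $\Lambda_t(\lambda)$ is a martingale. Taking $\lambda=0$ gives $c_{t+1}/c_t=1+O(1/Q)$, and so $c\le c_Q\le C$.

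On good steps, $\Lambda_{t+1}/\Lambda_t-1$ is thus $O(\ell^2/Q)$, and its restriction to them has conditional mean $O(e^{-cQ})$. Let $\mathcal G$ be the event that all steps are good and that
$$|\log\Lambda_Q(\lambda)|\le Q^{-1/3}\tag{22}$$
on a grid of mesh $Q^{-C}$ in $[-\ell,\ell]$. By Azuma's inequality, $\mathcal G$ fails with reference probability at most $e^{-Q^{1/4}}$.

Under each planted law with $|\lambda|\le\ell$, it fails with probability at most $e^{-Q^{1/5}}$. Indeed, a bad step has conditional planted probability at most $e^{-cQ}$, by the bound just used. If all steps are good, (18) and (21) give $\Lambda_Q\le Q^C$.

*Step 5: continuation.* Work on $\mathcal G$, and omit the index $Q$ from $D,F,g$. By (18), we have $|\log D(z)|\le C|z-i|$ on the upper half-disc of radius $2\ell$. By (15), $|D^\#|\le|D|$ there. Hence $|D(z)|\le e^{C(1+|z|)}$ on the whole disc.

On $\mathbb R$, contractivity of $S$ implies $-iS^*S'\succeq0$. Thus $\|S'\|_*=(\arg\det S)'=-2(\arg D)'$, and $\|S(\lambda)-S(0)\|_*\le C\ell$ for $|\lambda|\le\ell$. With (15) and (21), this yields
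$$\log g(\lambda)=k_0+k_1\lambda+O(\ell^2/Q),\qquad|k_0|,|k_1|\le C.$$
Consider the entire function
$$f(z)=c_Q^{-2}D(z)D^\#(z)e^{-2k_0-2k_1z}-1 .$$
It is bounded by $e^{C(1+|z|)}$ for $|z|\le2\ell$. By (22) and Cauchy's estimate, it is $O(Q^{-1/3})$ on $[-\ell,\ell]$.

Apply the two-constants theorem on the two half-discs of radius $2c_2\ell$. The diameter has harmonic measure at least $\frac13$ at points with $|z|\le c_2\ell$. For a small constant $c_2$, we obtain
$$|f(z)|\le CQ^{-1/9}e^{C(1+2c_2\ell)}\le\tfrac12\qquad(|z|\le c_2\ell).$$
On this disc we thus have $|D(z)|\ge e^{-C(1+|z|)}$. After decreasing $c_2$, also $|D^\#/D|\le Q^{1/2}$.

In the lower half of the disc, $S(z)=(S(\bar z)^*)^{-1}$ is analytic. Its singular values are at least one, and their product is at most $Q^{1/2}$. Since $S-I$ has rank at most $Q$, it follows that
$$\|F(z)\|\le C\ell\sqrt Q,\qquad\|F(z)\|_*\le CQ(1+|z|)$$
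on the whole disc. The continuation $g(z)=\mathbb E_w(1+w^\top Fw)^Q(1+w^\top F^\#w)^Q$ is therefore bounded by $e^{C(1+|z|)}$. To see this, apply (20) with $\Gamma$ equal to $Q$ times the sum of the matrix absolute values of the real and imaginary parts of $F$ and $F^\#$.

Hence $\Lambda_Q=c_Qg\,(DD^\#)^{-1/2}$ is analytic and bounded by $Q$ for $|z|\le c_2\ell$, if $c_2$ is small enough. The acceptance probability is within $e^{-Q^{1/5}}$ of a function with the same properties, and it is even in $\lambda$.

Take $X=\omega(c_2\ell/2)^2$ and $K=\lceil20\ell\rceil$. The even part of the Taylor polynomial of degree $2K$ is a polynomial of degree $K$ in $x$, with error at most $CQ4^{-K}$ on $[0,X]$. Since $\eta>Q^{-2}$ and $X\le\varsigma/2$, both (M2) and (M3) follow. Finally, $X/K^2\ge c\omega\ge c\eta/q^2$. ∎

### 6.3 The lower bound

If $C_0q\log^3m\le m$, then $d\le m/8$ in Proposition 6.1. Proposition 5.4 gives
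$$\tau\ge c\min\Big\{1,\frac{m\eta}{n^2}\cdot\frac1{d\eta\,\kappa^4}\Big\}.$$
We always have $d\eta\le C\log^3m$ and $\kappa\le\log m$. If $q\le\eta^{-(1-\alpha)}$, then $d\eta\le C_\alpha$ and $\kappa\le2/\alpha$.

Now let $N=1$. If $q\le\eta^{-1/2}$, the same argument applies with $\alpha=\frac12$, and $m\eta\ge C_0$ already ensures $d\le m/8$. If $q>\eta^{-1/2}$ and $32q^2\le m$, we use Proposition 6.2 instead. If $32q^2>m$, then $m\eta/n^2<32\eta\le C\tau$ by Proposition 5.1. Collecting these cases gives the converse to Theorem 4.2.

**Theorem 6.3.** *There are absolute constants $c,C_0>0$ with the following property. Let $2\le u\le q=nN$ and $m\eta\ge C_0$. Then $\tau^*\ge c\sqrt{u\eta/q}$. In addition:*

1. *If $N=1$, then $\tau^*\ge c\min\{1,m\eta/n^2\}$.*
2. *If $C_0q\log^3m\le m$, then $\tau^*\ge c\min\{1,m\eta/(n^2\log^7m)\}$.*
3. *If $C_0q\log^3m\le m$ and $q\le\gamma_0^{-(1-\alpha)}$ for some $0<\alpha<1$, then $\tau^*\ge c_\alpha\min\{1,m\eta/n^2\}$, where $c_\alpha>0$ depends only on $\alpha$.*

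## 7. Examples

### 7.1 No spectral information

Take $\gamma_0=1$, $u=2$ and $m$ large, and let the tolerance $\tau$ be below a small constant. Then (2) reads
$$\tau^*\le C\Big(\frac m{n^3N}+\frac1{nN}\Big).$$
Any algorithm can be run with one product per round, and $m$ products determine $A$. By the first part of Theorem 6.3, the least total number of products is therefore
$$\Theta\big(\min\{m,\ (m/\tau)^{1/3}+1/\tau\}\big),$$
with no logarithmic factor. For fixed $\tau$, the second part shows that the least number of rounds has order $\lceil(m/N)^{1/3}\rceil$, up to a factor $\log^{7/3}m$. Running $N\le m$ products in parallel thus saves a factor of only about $N^{1/3}$.

### 7.2 A highly mixed state

Suppose that $\gamma_0\ge C_0/m$, that $m$ is large, and that $q\le\gamma_0^{-1/2}$ and $m\gamma_0\le n^2$. The two theorems give
$$\tau^*=\Theta\Big(\frac{m\gamma_0}{n^2}+\sqrt{\frac{u\gamma_0}{nN}}\Big).$$
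In this regime the Chebyshev term of [1] already has the optimal order, whatever the block size. The sampling term in (1) is too large by the factor $m\sqrt{n\gamma_0}$. The two-photon computation in [1] has parameters of this kind, with $m\gamma_0\approx55$, $n=20$, $q=160$ and $\gamma_0^{-1/2}\approx1150$, although we have not computed $C_0$.

## 8. Conclusions

Deflation replaces the spectral bound $\gamma_0$ by $\min\{\gamma_0,1/(nN)\}$. Multilevel sampling makes the statistical error decrease with the total number of products. Under the hypotheses of Theorem 6.3, and for errors of order at most one, the resulting bound is optimal up to constants for sequential algorithms and for highly mixed states. It is optimal up to logarithms for general block sizes.

We have not determined whether the factor $\log^7m$ can be removed. For $N>1$, our lower bound on the first term does not cover $q>m/(C_0\log^3m)$. The constants are not optimized. Algorithm 4.1 stores $O(q)$ vectors, and we have not studied it in floating-point arithmetic.
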